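\documentclass[10pt,conference,final]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem*{mainresult}{Main Result}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\e}{\mathrm{e}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\vm}[1]{\boldsymbol{#1}}
\newcommand{\trans}{\mathsf{T}}
\newcommand{\Null}{\mathcal{K}}

\begin{document}

\title{A Short Proof of the $l_{1}$-Recovery Threshold\\
for Bi-Orthogonal Dictionaries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Recovery of a sparse vector by $l_{1}$-minimization is studied for a
dictionary made of two independent Haar orthogonal blocks, with a separate
signal density in each block. Vehkaper\"a et al.\ predicted the critical
density by the replica method. Here the exact threshold is established for
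every ratio of the two densities, by a short and self-contained argument. The
prediction is confirmed for equal densities. For unequal densities it is
false as stated: it is strictly too large, and it becomes correct once a
parameter that it fixes at $1/2$ is optimized. The predicted advantage over
Gaussian dictionaries survives the correction.
\end{abstract}

\section{Introduction}

A sparse vector $\vm{x}\in\R^{N}$ can often be identified from $M<N$
observations $\vm{y}=\vm{D}\vm{x}$ as the solution of least $l_{1}$-norm.
When $\vm{D}$ has independent identically distributed (IID) Gaussian entries,
the largest fraction of non-zero components for which this works is known
exactly \cite{Donoho,ALMT}. It is natural to ask for the same information
when $\vm{D}$ is a union of two orthonormal bases, a classical setting in
which coherence gives only worst case guarantees \cite{DonohoHuo}.

For two independent random bases, Vehkaper\"a et al.\ \cite{V} derived
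equations for the threshold by the non-rigorous replica method. The same
prediction appears in \cite{KVC}, where more blocks are also treated.
Integral geometry gives sharp results for a different decoder, which is told
the $l_{1}$-norm of one block \cite{MT,ALMT}. The closest rigorous work we
know is the recent universality theorem of Chen et al.\ \cite{Chen}. It
applies to many dictionaries, and it settles the case of \cite{V} in which
the support is spread uniformly over the blocks. Its proof uses two iterative
constructions, one for each side of the transition, followed by a smoothing
of the signs, a uniform error estimate and a thinning of the support. We know
of no earlier proof for unequal densities.

We consider the \emph{bi-orthogonal model}
\begin{equation}
\vm{y}=\vm{D}\vm{x}=\vm{O}_{1}\vm{x}_{1}+\vm{O}_{2}\vm{x}_{2},
\label{eq:model}
\end{equation}
with independent Haar orthogonal $M\times M$ matrices $\vm{O}_{1},\vm{O}_{2}$
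and arbitrary block densities. The simplification comes from working
\emph{exactly at the threshold}. There, a single iteration yields both an
approximate optimality certificate and an approximately flat feasible
direction. Adding a few random non-zero components then gives both sides of
the transition by Chebyshev's inequality. The only other probabilistic tools
are the law of large numbers, Gaussian integration by parts, Haar invariance
and one volume bound.

The outcome agrees with \cite{V} for equal densities. \emph{For unequal
densities the statement in \cite{V} cannot be proved, because its equations
overestimate the threshold.} We prove this, together with the corrected
statement.

Several ingredients are borrowed. The iteration is of the orthogonal, or
vector, message passing type \cite{MaPing,RSF,Takeuchi}. Its analysis is
Bolthausen's conditioning argument \cite{Bolthausen} in the Haar form of
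\cite{RSF,Takeuchi}. Iterations have been used to analyze convex programs in,
e.g., \cite{BLM,GAK,LiSur,Chen}. Randomly nested supports appear in
\cite{Chen}, and the volume bound is in the spirit of Szarek's proof of
Kashin's theorem \cite{Szarek}. What we need of these ideas is proved in
full below.

\section{Problem Setting}

Let $N=2M$. The entries of $\vm{x}_{1},\vm{x}_{2}\in\R^{M}$ are independent
of each other and of $\vm{D}$. An entry of $\vm{x}_{i}$ is standard Gaussian
with probability $\rho_{i}$ and zero otherwise. As in \cite{V}, we write
\begin{equation}
\rho_{1}=\frac{2\mu\rho}{1+\mu},\qquad
\rho_{2}=\frac{2\rho}{1+\mu},\qquad \mu\in[0,1],
\label{eq:ray}
\end{equation}
so that $\rho$ is the overall density. Recovery \emph{succeeds} if $\vm{x}$
is the unique solution of
\begin{equation}
\min_{\tilde{\vm{x}}}\ \|\tilde{\vm{x}}_{1}\|_{1}+\|\tilde{\vm{x}}_{2}\|_{1}
\quad\text{s.t.}\quad \vm{D}\tilde{\vm{x}}=\vm{y}.
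\label{eq:l1}
\end{equation}
The densities are fixed, and ``w.h.p.'' means with probability tending to one
as $M\to\infty$. The Euclidean norm is $\|\cdot\|$.

Only the sign pattern $\vm{s}=\operatorname{sign}(\vm{x})$ matters. Put
\begin{equation*}
\ell_{\vm{s}}(\vm{d})=\sum_{j:\,s_{j}=0}|d_{j}|,\qquad
f_{\vm{s}}(\vm{d})=\vm{s}^{\trans}\vm{d}+\ell_{\vm{s}}(\vm{d}),
\end{equation*}
and define $\ell_{\vm{s}_{i}}(\vm{d}_{i})$ likewise for one block. For small
$\lambda>0$ we have
$\|\vm{x}+\lambda\vm{d}\|_{1}=\|\vm{x}\|_{1}+\lambda f_{\vm{s}}(\vm{d})$.
Every non-zero null vector of $\vm{D}$ is a positive multiple of an element of
\begin{equation*}
\Null=\{\vm{d}:\ \vm{D}\vm{d}=\vm{0},\
\|\vm{d}_{1}\|=\|\vm{d}_{2}\|=\sqrt{M}\}.
\end{equation*}
By convexity, recovery succeeds if and only if $f_{\vm{s}}>0$ on $\Null$. If
$f_{\vm{s}}$ takes a negative value there, $\vm{x}$ is not even a minimizer.

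Let $Q$ be the standard Gaussian tail function and
\begin{equation*}
r(\chi)=\sqrt{\chi/(2\pi)}\,\e^{-1/(2\chi)}-(1+\chi)Q(\chi^{-1/2}).
\end{equation*}
The prediction \cite[eqs.~(22)--(25)]{V}, in its equivalent form
\cite[eqs.~(17), (20)]{V}, is that at the threshold
\begin{equation}
\begin{gathered}
2(1-\rho_{i})Q(\chi_{i}^{-1/2})+\rho_{i}=1/2,\\
\chi_{i}=(-1)^{i}\eta+2\rho_{i}(1+\chi_{i})-4(1-\rho_{i})r(\chi_{i})
\end{gathered}
\label{eq:replica}
\end{equation}
hold for $i=1,2$ with some $\chi_{1},\chi_{2}>0$ and $\eta\in\R$. Our
$\chi_{i}$ is denoted $\hat{\chi}_{i}$ there.

\section{Analysis}

We first define the threshold by a scalar extremization and then show that it
separates success from failure.

\subsection{Scalar Extremization}
\label{sec:scalar}

For a centered Gaussian $G$ of variance $\chi\geq0$, let
\begin{gather*}
p(\chi)=\Pr(|G|<1),\qquad v(\chi)=\E(1-G^{2})_{+},\\
H(\chi)=\E\big[G^{2}-(|G|-1)_{+}^{2}\big]=\chi+2r(\chi).
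\end{gather*}
Both $p$ and $v$ decrease strictly from $1$ to $0$. Gaussian integration by
parts gives $H'=p$ and $H=2\chi p-1+v$. For $0\leq\rho<1$ and $0<b\leq1$,
define
\begin{equation}
\Psi(\rho,b)=\min_{\chi\geq0}\ b\,\big[\rho+b\chi-(1-\rho)H(\chi)\big].
\label{eq:Psi}
\end{equation}
The unique minimizer $\chi$ solves $(1-\rho)p(\chi)=b$ if $b<1-\rho$, and is
zero otherwise. At this $\chi$ put $q=1-(1-\rho)v(\chi)$. Then $q<1$ is
continuous and non-increasing in $b$, and $q\to1$ as $b\to0$. Substitution
and the envelope theorem give
\begin{equation}
\Psi=bq-b^{2}\chi,\quad \partial_{b}\Psi=q,\quad
\partial_{\rho}\Psi=b\,[1+H(\chi)].
\label{eq:envelope}
\end{equation}
The last derivative lies in $(0,3]$, since $0\leq H\leq2\sqrt{\chi}$ and,
when $\chi>0$, $b\leq p(\chi)\leq\chi^{-1/2}$.

The threshold will be the zero set of
\begin{equation}
\Delta(\rho_{1},\rho_{2})=\max_{\substack{b_{1}+b_{2}=1\\ b_{1},b_{2}>0}}
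\big\{\Psi(\rho_{1},b_{1})+\Psi(\rho_{2},b_{2})\big\}.
\label{eq:Delta}
\end{equation}
Let $\chi_{i},q_{i}$ belong to $(\rho_{i},b_{i})$. The derivative of the sum
in $b_{1}$ is $q_{1}-q_{2}$. It is non-increasing, positive near $b_{1}=0$
and negative near $b_{1}=1$. So the maximum is attained, precisely where
$q_{1}=q_{2}$. By \eqref{eq:envelope}, $\Delta$ is continuous and strictly
increasing in each argument.

From $\Psi(0,1)=0$ and $\partial_{b}\Psi=q$ we get $b-1<\Psi(0,b)<0$ for
$b<1$. Hence $\Delta(0,0)<0$, whereas for $\rho_{2}$ close to $1$
\begin{equation}
\Delta(\rho_{1},\rho_{2})\geq\Psi(0,1/2)+\rho_{2}/2>0.
\label{eq:positive}
\end{equation}
Thus $\Delta$ has exactly one zero on each ray \eqref{eq:ray}. We denote its
overall density by $\rho(\mu)$.

Call $(\rho_{1},\rho_{2})$ a \emph{critical pair} if $\Delta=0$. Such a pair
has $\rho_{1}+\rho_{2}<1$, for otherwise we could choose both
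$b_{i}\geq1-\rho_{i}$ and obtain $\Delta\geq b_{1}\rho_{1}+b_{2}\rho_{2}>0$.
By \eqref{eq:envelope}, a maximizer at a critical pair satisfies
\begin{equation}
q_{1}=q_{2}=b_{1}^{2}\chi_{1}+b_{2}^{2}\chi_{2}.
\label{eq:critical}
\end{equation}
To interpret this, define the clipping function
\begin{equation*}
P(z,s)=\begin{cases}s,&s=\pm1,\\ \max\{-1,\min\{z,1\}\},&s=0.\end{cases}
\end{equation*}
Let $S_{i}$ be distributed as an entry of $\vm{s}_{i}$, and let $G_{i}$ be an
independent centered Gaussian of variance $\chi_{i}$. Then
$\E P(G_{i},S_{i})^{2}=q_{i}$. If $\chi_{i}>0$, the equation for $\chi_{i}$,
integration by parts and \eqref{eq:critical} give
\begin{equation}
\begin{gathered}
\E\,\partial_{z}P(G_{i},S_{i})=b_{i},\\
\E\big[P(G_{i},S_{i})-b_{i}G_{i}\big]^{2}
=q_{i}-b_{i}^{2}\chi_{i}=b_{3-i}^{2}\chi_{3-i}.
\end{gathered}
\label{eq:moments}
\end{equation}
At least one $\chi_{i}$ is positive because $\rho_{1}+\rho_{2}<1$. Since $P$
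is bounded, the second line then shows that the other is positive too. So
\eqref{eq:moments} holds for both blocks.

\subsection{Recovery Threshold}

In Appendix~\ref{app:critical} we show that for each critical pair there is
a $\kappa>0$ with the following property. If $\vm{s}^{*}$ is a sign pattern
with these densities and $\varepsilon>0$, then w.h.p.
\begin{itemize}
\item[(a)] every $\vm{d}\in\Null$ has
$f_{\vm{s}^{*}}(\vm{d})\geq-\varepsilon M$;
\item[(b)] some $\vm{d}\in\Null$ has
$f_{\vm{s}^{*}}(\vm{d})\leq\varepsilon M$ and
$\ell_{\vm{s}^{*}_{i}}(\vm{d}_{i})\geq\kappa M$ for $i=1,2$.
\end{itemize}

To move between densities, take a pattern $\vm{s}$ and replace each zero of
block $i$, independently with probability $\theta_{i}$, by a uniform random
sign. The new pattern $\vm{s}'$ has densities
$\rho_{i}+\theta_{i}(1-\rho_{i})$. Condition on $(\vm{D},\vm{s})$ and fix
$\vm{d}\in\Null$. Then
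\begin{equation*}
f_{\vm{s}}(\vm{d})-f_{\vm{s}'}(\vm{d})
=\sum_{j:\,s_{j}=0}\big(|s'_{j}d_{j}|-s'_{j}d_{j}\big)
\end{equation*}
is a sum of independent terms with total variance at most
$2\|\vm{d}\|^{2}=4M$. By Chebyshev's inequality,
\begin{equation}
f_{\vm{s}'}(\vm{d})\leq f_{\vm{s}}(\vm{d})
-\sum_{i=1}^{2}\theta_{i}\ell_{\vm{s}_{i}}(\vm{d}_{i})+\varepsilon M
\label{eq:sprinkle}
\end{equation}
with conditional probability at least $1-4/(\varepsilon^{2}M)$.

\emph{Suppose $\rho>\rho(\mu)$.} Generate the pattern $\vm{s}$ of the signal
in this way from a critical pattern $\vm{s}^{*}$ on the same ray. Then
$\theta_{1}+\theta_{2}>0$. For the vector in (b), \eqref{eq:sprinkle} gives
w.h.p.
\begin{equation*}
f_{\vm{s}}(\vm{d})\leq[2\varepsilon-(\theta_{1}+\theta_{2})\kappa]M,
\end{equation*}
which is negative for small $\varepsilon$. So recovery fails.

\emph{Suppose $\rho<\rho(\mu)$.} Now $\Delta(\rho_{1},\rho_{2})<0$, and by
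\eqref{eq:positive} some $\theta_{1}=\theta_{2}=\theta\in(0,1)$ turns
$\vm{s}$ into a critical pattern $\vm{s}^{*}$. In particular
$\rho_{1}+\rho_{2}<1$, so Lemma~\ref{lemma:spread} in Appendix~\ref{app:haar}
gives a $\gamma>0$ such that w.h.p.\ $\ell_{\vm{s}}>\gamma M$ on $\Null$.
If this event occurs and recovery fails, choose $\vm{d}\in\Null$ with
$f_{\vm{s}}(\vm{d})\leq0$. Taking $\varepsilon=\theta\gamma/3$ in
\eqref{eq:sprinkle}, we get $f_{\vm{s}^{*}}(\vm{d})\leq-2\varepsilon M$ with
conditional probability $1-O(1/M)$. This violates (a), so the probability of
failure tends to zero.

It remains to compare $\rho(\mu)$ with \eqref{eq:replica}. The first line of
\eqref{eq:replica} says that $\chi_{i}$ is the minimizer in \eqref{eq:Psi}
for $b=1/2$. The second then reads $4\Psi(\rho_{i},1/2)=(-1)^{i+1}\eta$.
Eliminating $\eta$ leaves
\begin{equation}
\Psi(\rho_{1},1/2)+\Psi(\rho_{2},1/2)=0,
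\label{eq:half}
\end{equation}
which is the equation $\Delta=0$ with $b_{1}=b_{2}=1/2$ imposed.

For $\mu=1$ this choice has $q_{1}=q_{2}$ and is therefore optimal. So
$\rho(1)$ is the unique density solving \eqref{eq:replica}, with $\eta=0$ and
$\chi_{1}=\chi_{2}$. Dividing the bracket in \eqref{eq:Psi} by
$\chi=\tau^{-2}$ turns $\Psi(\rho,1/2)=0$ into
\begin{equation}
\min_{\tau>0}\big\{\rho(1+\tau^{2})+(1-\rho)\E(|g|-\tau)_{+}^{2}\big\}=1/2,
\label{eq:gauss}
\end{equation}
where $g$ is standard Gaussian. The left side is the known critical ratio
$M/N$ at density $\rho$ for a dictionary with a uniformly distributed null
space \cite[Thm.~II and Prop.~4.5]{ALMT}.

For $\mu<1$, consider any maximizer at the critical pair. The equality
$q_{1}=q_{2}$ reads $(1-\rho_{1})v(\chi_{1})=(1-\rho_{2})v(\chi_{2})$, which
forces $\chi_{1}>\chi_{2}$. It can also be written as
$b_{1}m(\chi_{1})=b_{2}m(\chi_{2})$, where
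\begin{equation*}
m(\chi)=v(\chi)/p(\chi)=\E\big[1-G^{2}\,\big|\,|G|<1\big].
\end{equation*}
Since $m'(\chi)=-\operatorname{Var}(G^{2}\mid|G|<1)/(2\chi^{2})<0$, we have
\begin{equation}
\chi_{1}>\chi_{2}\quad\text{and}\quad b_{1}>1/2>b_{2}.
\label{eq:order}
\end{equation}
A solution of \eqref{eq:half} has $\Delta\geq0$, and $\Delta=0$ would make
$b_{1}=1/2$ a maximizer, contrary to \eqref{eq:order}. So it has $\Delta>0$.
We have proved the following.

\begin{mainresult}
Consider the model \eqref{eq:model} with densities \eqref{eq:ray}. For each
$\mu\in[0,1]$, the equation $\Delta(\rho_{1},\rho_{2})=0$ has a unique
solution $\rho=\rho(\mu)$, and
\begin{equation*}
\lim_{M\to\infty}\Pr(\text{recovery succeeds})=
\begin{cases}1,&\rho<\rho(\mu),\\ 0,&\rho>\rho(\mu).\end{cases}
\end{equation*}
Equivalently, $\rho(\mu)$ is the only density for which
\begin{equation}
\begin{gathered}
b_{i}=(1-\rho_{i})\big[1-2Q(\chi_{i}^{-1/2})\big],\qquad b_{1}+b_{2}=1,\\
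1-(1-\rho_{i})v(\chi_{i})=b_{1}^{2}\chi_{1}+b_{2}^{2}\chi_{2},\qquad i=1,2,
\end{gathered}
\label{eq:system}
\end{equation}
have a solution with $\chi_{1},\chi_{2}>0$.

For $\mu=1$, this is the density given by \eqref{eq:replica}, with $\eta=0$
and $\chi_{1}=\chi_{2}$, and it equals the threshold \eqref{eq:gauss} of
rotationally invariant dictionaries. For $\mu<1$, every density that solves
\eqref{eq:replica} is strictly larger than $\rho(\mu)$.
\end{mainresult}

\begin{remark}
\label{rem:monotone}
The function $\rho(\mu)$ is strictly decreasing, as was observed numerically
in \cite{V} for the predicted curve. Indeed, when $\rho_{1}+\rho_{2}<1$,
some $\chi_{i}$ is positive for every $b_{1}$. Hence $q_{1}-q_{2}$ is strictly
decreasing and the maximizer in \eqref{eq:Delta} is unique. By the envelope
theorem $\Delta$ is continuously differentiable there, with
$\partial\Delta/\partial\rho_{i}=b_{i}[1+H(\chi_{i})]$. At a critical pair
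with $\mu<1$ this is larger for $i=1$, by \eqref{eq:order}. Implicit
differentiation along \eqref{eq:ray} gives $\rho'(\mu)<0$.
\end{remark}

\subsection{Numerical Examples}

The values here are illustrations, and no proof depends on them. For $\mu=1$,
\eqref{eq:gauss} gives $\rho(1)\approx0.1928$. For $\mu=0$, the solution of
\eqref{eq:system} is
\begin{equation*}
b_{1}\approx0.523,\quad \chi_{1}\approx1.97,\quad \chi_{2}\approx0.435,\quad
\rho(0)\approx0.2263,
\end{equation*}
while \eqref{eq:replica} gives $0.2267$. The gap is about $4\times10^{-4}$,
finer than the three-decimal agreement with simulations reported in \cite{V}.

The discrepancy can also be seen inside the replica calculation. By
\cite[eqs.~(14), (18), (19)]{V}, the predicted mean square errors of the two
blocks near the threshold are in the ratio $q_{1}:q_{2}$, taken at
$b_{1}=b_{2}=1/2$. For $\mu=0$ this is about $0.657:0.611$. But the error is
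a null vector of $\vm{D}$, so its two blocks have equal norms. This
requirement is contained in the constraints \cite[eqs.~(34), (35)]{V}, and it
is lost when they are merged into one as the number of replicas tends to zero.

\section{Conclusions and Discussion}

The $l_{1}$-recovery threshold of the bi-orthogonal model was determined for
all ratios of the block densities, using one iteration at the critical point.
Equal densities give the Gaussian threshold and unequal densities give a
strictly higher one (Remark~\ref{rem:monotone}), so both qualitative
conclusions of \cite{V} hold. The equations of \cite{V} are exact only in the
first case. In general they must be replaced by \eqref{eq:system}, where the
fractions $b_{1},b_{2}$ of unclipped certificate entries in the two blocks
sum to one but need not be equal.

\appendices

\section{Critical Pairs}
\label{app:critical}

We prove (a) and (b). Fix a critical pair with $b_{i},\chi_{i}$ as in
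Section~\ref{sec:scalar}, and write $\vm{s}$ for $\vm{s}^{*}$. Subscripts of
$b,\chi,G,S,\vm{s},\vm{O}$ are read modulo $2$. Let
$T_{t}(z,s)=[P(z,s)-b_{t}z]/b_{t+1}$. Then \eqref{eq:moments} becomes
\begin{equation}
\E\,\partial_{z}T_{t}(G_{t},S_{t})=0,\qquad
\E\,T_{t}(G_{t},S_{t})^{2}=\chi_{t+1}.
\label{eq:T}
\end{equation}
Start from $\vm{z}^{1}=\sqrt{\chi_{1}}\,\vm{g}^{1}$, where
$\vm{g}^{1}\in\R^{M}$ is standard Gaussian and independent of
$(\vm{D},\vm{s})$. Applying functions entrywise, set
\begin{equation}
\vm{u}^{t}=T_{t}(\vm{z}^{t},\vm{s}_{t}),\qquad
\vm{z}^{t+1}=\vm{O}_{t+1}^{\trans}\vm{O}_{t}\vm{u}^{t}.
\label{eq:iteration}
\end{equation}
By Lemma~\ref{lemma:gauss} in Appendix~\ref{app:haar}, the entries of the
iterates behave as $M\to\infty$ like IID copies of a centered Gaussian
sequence $(Z^{t})$, independent of the signs, with $\E(Z^{t})^{2}=\chi_{t}$.

We first show that $\delta_{t}=\E(Z^{t}-Z^{t+2})^{2}$ tends to zero. Put
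\begin{equation*}
X=Z^{t}-Z^{t+2},\qquad Y=P(Z^{t},S_{t})-P(Z^{t+2},S_{t}).
\end{equation*}
Integration by parts gives $\E XY=b_{t}\delta_{t}$. Since
$\|\vm{z}^{t+1}-\vm{z}^{t+3}\|=\|\vm{u}^{t}-\vm{u}^{t+2}\|$, we obtain
\begin{align*}
b_{t+1}^{2}\delta_{t+1}&=\E(Y-b_{t}X)^{2}\\
&=b_{t}b_{t+1}\delta_{t}-\E[Y(X-Y)].
\end{align*}
As $P$ is non-decreasing and $1$-Lipschitz in $z$, we have $Y(X-Y)\geq0$.
So $b_{t}\delta_{t}$ is non-increasing and $\E[Y(X-Y)]\to0$. For $t$ of a
given parity, this expectation is a fixed continuous function of
$\delta_{t}\in[0,4\chi_{t}]$. It is positive when $\delta_{t}>0$, because the
event $\{S_{t}=0,\ Z^{t+2}<1<Z^{t}\}$ then has positive probability, and on
it $Y>0$ and $X-Y>0$. Hence $\delta_{t}\to0$.

Now fix a large odd $t$ and define
\begin{align*}
\vm{w}_{1}&=P(\vm{z}^{t},\vm{s}_{1}),&
\vm{h}_{1}&=b_{1}(\vm{z}^{t}-\vm{w}_{1}),\\
\vm{w}_{2}&=P(\vm{z}^{t+1},\vm{s}_{2}),&
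\vm{h}_{2}&=b_{2}(\vm{z}^{t+1}-\vm{w}_{2}).
\end{align*}
By the definition of $P$,
\begin{equation}
f_{\vm{s}}(\vm{d})\geq\vm{w}^{\trans}\vm{d}\ \text{ for all }\vm{d},
\qquad f_{\vm{s}}(\vm{h})=\vm{w}^{\trans}\vm{h}.
\label{eq:subgradient}
\end{equation}
The iteration \eqref{eq:iteration} says that
\begin{align*}
\vm{O}_{1}\vm{w}_{1}&=b_{1}\vm{O}_{1}\vm{z}^{t}+b_{2}\vm{O}_{2}\vm{z}^{t+1},\\
\vm{O}_{2}\vm{w}_{2}&=b_{1}\vm{O}_{1}\vm{z}^{t+2}+b_{2}\vm{O}_{2}\vm{z}^{t+1}.
\end{align*}
Thus $\vm{e}=\vm{O}_{1}\vm{w}_{1}-\vm{O}_{2}\vm{w}_{2}$ satisfies
$\vm{D}\vm{h}=b_{2}\vm{e}$, and $\|\vm{e}\|^{2}/M\to b_{1}^{2}\delta_{t}$ in
probability. This limit is as small as we please. Every null vector $\vm{d}$
has
\begin{equation}
|\vm{w}^{\trans}\vm{d}|=|\vm{e}^{\trans}\vm{O}_{1}\vm{d}_{1}|
\leq\|\vm{e}\|\,\|\vm{d}_{1}\|,
\label{eq:pairing}
\end{equation}
which with \eqref{eq:subgradient} proves (a).

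For (b), take the null vector with blocks $\vm{d}_{1}=\vm{h}_{1}$ and
$\vm{d}_{2}=\vm{h}_{2}-b_{2}\vm{O}_{2}^{\trans}\vm{e}$. It has
$\|\vm{d}-\vm{h}\|_{1}\leq\sqrt{M}\|\vm{e}\|$, so \eqref{eq:subgradient} and
\eqref{eq:pairing} give
\begin{gather*}
f_{\vm{s}}(\vm{d})\leq\vm{w}^{\trans}\vm{d}+2\|\vm{d}-\vm{h}\|_{1}
\leq\|\vm{e}\|\big(\|\vm{h}_{1}\|+2\sqrt{M}\big),\\
\ell_{\vm{s}_{i}}(\vm{d}_{i})\geq
\ell_{\vm{s}_{i}}(\vm{h}_{i})-\sqrt{M}\|\vm{e}\|.
\end{gather*}
By Lemma~\ref{lemma:gauss}, in probability
\begin{align*}
\|\vm{h}_{1}\|^{2}/M&\to b_{1}^{2}\,\E[G_{1}-P(G_{1},S_{1})]^{2},\\
\ell_{\vm{s}_{i}}(\vm{h}_{i})/M&\to b_{i}(1-\rho_{i})\,\E(|G_{i}|-1)_{+}.
\end{align*}
These limits are positive and do not depend on $t$. For $t$ large enough,
the vector $\sqrt{M}\,\vm{d}/\|\vm{h}_{1}\|\in\Null$ therefore satisfies (b),
with a constant $\kappa$ that does not depend on $\varepsilon$.

\section{Haar Matrices}
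\label{app:haar}

Write $\vm{a}\simeq\vm{a}'$ if $\|\vm{a}-\vm{a}'\|/\sqrt{M}\to0$ in
probability.

\begin{lemma}
\label{lemma:gauss}
On an enlarged probability space there are independent standard Gaussian
vectors $\vm{g}^{1},\vm{g}^{2},\ldots$, independent of $\vm{s}$, such that
the iterates \eqref{eq:iteration} satisfy
$\vm{z}^{t}\simeq\bar{\vm{z}}^{t}$ for every fixed $t$. Here
$\bar{\vm{z}}^{t}$ is a linear combination of
$\vm{g}^{t},\vm{g}^{t-2},\ldots$ whose entries have variance $\chi_{t}$. Its
coefficients are deterministic and do not depend on $M$, and the coefficient
of $\vm{g}^{t}$ is non-zero.
\end{lemma}

Let $Z^{t},S_{t}$ be the first entries of $\bar{\vm{z}}^{t},\vm{s}_{t}$, and
$U^{t}=T_{t}(Z^{t},S_{t})$. By the Cauchy--Schwarz inequality and the law of
large numbers, the lemma implies that normalized inner products of Lipschitz
entrywise functions of the iterates and signs converge in probability to the
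corresponding expectations.

\begin{proof}
The claim holds for $t=1$. Assume it up to time $t$, and let $l,l'\leq t$
range over times with the parity of $t$. The matrix
$\vm{W}=\vm{O}_{t+1}^{\trans}\vm{O}_{t}$ is Haar distributed, and the earlier
steps have revealed exactly the products
\begin{equation*}
\vm{W}\vm{u}^{l}=\vm{z}^{l+1}\ \ (l<t),\qquad
\vm{W}\vm{z}^{l}=\vm{u}^{l-1}\ \ (l\geq2).
\end{equation*}
Let $L$ be the span of these $t-1$ vectors $\vm{u}^{l},\vm{z}^{l}$. Each step
applied $\vm{W}$ or $\vm{W}^{\trans}$ to a vector that was already known.
By Haar invariance, conditionally on the past, $\vm{W}$ is thus a uniformly
random isometry from $L^{\perp}$ onto $(\vm{W}L)^{\perp}$.

Choose constants $\alpha_{l}$ so that $\Xi=U^{t}-\sum_{l<t}\alpha_{l}U^{l}$
is orthogonal in mean square to every $U^{l}$ with $l<t$, and put
$\vm{\xi}=\vm{u}^{t}-\sum_{l<t}\alpha_{l}\vm{u}^{l}$. Integration by parts
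and \eqref{eq:T} give
\begin{equation*}
\E[Z^{l}U^{l'}]=\E[Z^{l}Z^{l'}]\ \E\,\partial_{z}T_{t}(G_{t},S_{t})=0,
\end{equation*}
so $\Xi$ is orthogonal to every $Z^{l}$ as well. Given the signs and the
Gaussians before time $l$, neither $Z^{l}$ nor $U^{l}$ is constant. Hence
each of the mutually orthogonal families $(Z^{l})$ and $(U^{l})$ is linearly
independent, and $\sigma^{2}=\E\,\Xi^{2}>0$. So the normalized Gram matrix of
the vectors spanning $L$ has an invertible limit, while their normalized
inner products with $\vm{\xi}$ tend to zero. It follows that
$\vm{\xi}\simeq\vm{\xi}^{\perp}$, the component of $\vm{\xi}$ in $L^{\perp}$.

Let $\vm{\Pi}$ project onto $(\vm{W}L)^{\perp}$. Given the past, the
direction of $\vm{W}\vm{\xi}^{\perp}$ is uniform in this space. We may
therefore write
\begin{equation*}
\vm{W}\vm{\xi}^{\perp}=\|\vm{\xi}^{\perp}\|\,
\vm{\Pi}\vm{g}^{t+1}/\|\vm{\Pi}\vm{g}^{t+1}\|
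\end{equation*}
with $\vm{g}^{t+1}$ standard Gaussian and independent of the past. The length
$\|\vm{\Pi}\vm{g}^{t+1}\|$ and the component of $\vm{g}^{t+1}$ in $\vm{W}L$
are drawn from extra randomness, so they reveal nothing more about $\vm{W}$.
Since $\dim L<t$ and $\|\vm{\xi}^{\perp}\|^{2}/M\to\sigma^{2}$, we have
$\vm{W}\vm{\xi}\simeq\sigma\vm{g}^{t+1}$. Consequently
\begin{equation*}
\vm{z}^{t+1}=\vm{W}\vm{u}^{t}\simeq
\sum_{l<t}\alpha_{l}\bar{\vm{z}}^{l+1}+\sigma\vm{g}^{t+1}
=:\bar{\vm{z}}^{t+1}.
\end{equation*}
The variance is $\chi_{t+1}$ by \eqref{eq:T}, because
$\|\vm{z}^{t+1}\|=\|\vm{u}^{t}\|$.
\end{proof}

\begin{lemma}
\label{lemma:spread}
Let $\vm{s}$ have densities with $\rho_{1}+\rho_{2}<1$. There is a $\gamma>0$
such that w.h.p.\ $\ell_{\vm{s}}(\vm{d})>\gamma M$ for all $\vm{d}\in\Null$.
\end{lemma}

\begin{proof}
For some $\beta>0$, the support sizes of the blocks satisfy
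$K_{1}+K_{2}\leq(1-\beta)M$ w.h.p. Fix such an $\vm{s}$ and let
$\gamma<1/2$. Among the unit vectors $\vm{a}\in\R^{M}$ with
$\ell_{\vm{s}_{i}}(\vm{a})\leq\gamma\sqrt{M}$, choose a maximal
$\gamma$-separated set $\mathcal{A}_{i}$. The open cubes of side
$\gamma/\sqrt{M}$ centered at its points are disjoint. Their elements have
$l_{1}$-norm at most $2\sqrt{M}$ on the support of $\vm{s}_{i}$ and at most
$2\gamma\sqrt{M}$ off it. An $l_{1}$-ball of radius $c\sqrt{M}$ in $\R^{k}$
has volume $(2c\sqrt{M})^{k}/k!\leq\e^{M}(2c/\sqrt{M})^{k}$. Comparing
volumes gives
\begin{equation*}
|\mathcal{A}_{i}|\leq(4\e^{2})^{M}\gamma^{-K_{i}}.
\end{equation*}

If some $\vm{d}\in\Null$ has $\ell_{\vm{s}}(\vm{d})\leq\gamma M$, then each
$\vm{d}_{i}/\sqrt{M}$ is within $\gamma$ of a point
$\vm{a}_{i}\in\mathcal{A}_{i}$, and so
$\|\vm{O}_{1}\vm{a}_{1}+\vm{O}_{2}\vm{a}_{2}\|\leq2\gamma$. For a fixed pair
$(\vm{a}_{1},\vm{a}_{2})$ this has probability at most $(2\gamma)^{M-1}$.
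Indeed, the spherical cap in question lies on the boundary of a convex subset
of a ball of radius $2\gamma$, so its area is at most the surface area of
that ball. The union bound is at most $(32\e^{4})^{M}\gamma^{\beta M-1}$,
which tends to zero for small $\gamma$.
\end{proof}

\end{document}
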